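# Blind Filtered Fictitious Play for Potential Games with Unknown Observation Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play can fail in potential games when players misread one another's actions. Chapman, Williamson and Jennings showed that, with a noise filter of precision $\eta$, it can converge to a $(1-\eta)^{N-1}$–dominant equilibrium. To go further, they require the noise process to be known. In this paper we remove both restrictions. We introduce *blind filtered fictitious play*, in which players best respond in every round to beliefs formed by a one–line filter that uses no model of the noise. The noise may be asymmetric and chosen adaptively, provided that each wrong observation is less likely than chance and that all observers of a player face the same error probabilities. We prove that beliefs converge almost surely to the set of Nash equilibria in every potential game, with a polynomial bound on their average error. In almost every potential game, play itself settles on a strict equilibrium after finitely many rounds, with probability one. In the original noise model, these results hold at every noise level below the one at which observations carry no information, and the learning time has the optimal order of growth as that level is approached.

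## 1 Introduction

A team of autonomous agents can optimise a shared objective by treating it as the potential of a game and running a learning rule such as fictitious play. For this to work, each agent must keep track of what the others do. In practice, that information arrives through sensors or radio links whose error rates drift and are hard to measure. Measurement is especially hard during learning, since an agent cannot easily tell a noisy sensor from a teammate who is changing actions.

Chapman, Williamson and Jennings [3] studied this problem for players who know their own reward functions but receive no payoff feedback. They showed that observation noise can destroy the convergence of fictitious play, and proposed *filtered fictitious play* (FFP) as a remedy. Their main result [3, Theorem 2] is that FFP with a filter of precision $\eta$ can converge to a $(1-\eta)^{N-1}$–dominant Nash equilibrium (NE). Here $\eta$ is the limiting error of the filter against fixed opponents, and an equilibrium is $p$–dominant if each player's action remains optimal whenever the others play their part with probability at least $p$. Their corollary on convergence to strict equilibria uses a Bayesian filter built from the true noise process. Their analysis identifies stationary points, and gives neither a probability nor a rate of convergence.

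The first contribution of this paper is a filter that needs no knowledge of the noise. It adds weight to the observed action and then projects the belief back onto the simplex. We call the resulting process *blind filtered fictitious play* (BFFP). In every potential game, the players' private beliefs almost surely merge and approach the set of NE, and we give an explicit bound on their average error (Theorem 2). Its dependence on the noise level matches a lower bound that applies even to players who know the noise (Theorem 1).

Our second contribution, and our main result, concerns actual play (Theorem 3). In any finite game, BFFP settles on each strict NE with positive probability, so the dominance condition of [3] disappears. In almost every potential game, it settles on a strict NE with probability one. This holds although the players move simultaneously, hold different beliefs, and use exact best responses without inertia.

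Third, we ask how much unknown noise any rule can tolerate. With inertia added, the same filter reaches a pure NE in every potential game whenever the true action is the most likely observation, even if observers face different noise (Theorem 4). No uncoupled rule with this guarantee can also tolerate a full–support channel in which a wrong action is the most likely observation (Theorem 5).

**Related work:** Fictitious play converges to the set of NE in potential games [7], and this survives errors that vanish or average out [2, 5]. Those results cover inversion of a *known* channel. Nguyen, Alpcan and Başar [8] study inversion with estimated error probabilities, for smoothed continuous–time play in $2\times2$ games, and their limit depends on the estimation error. Akyol and Vasconcelos [1] analyse the stationary laws of log–linear learning in binary coordination games over noisy links. Inertial rules reach pure NE when predictions are asymptotically accurate [10, 15], and payoff–based rules [6] need feedback that is unavailable here.

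Without inertia, Swenson, Murray and Kar [11] prove convergence to pure NE in regular potential games for noise–free continuous–time dynamics, from almost every initial condition. Swenson and Poor [13] prove convergence to a neighbourhood of a pure NE for smooth fictitious play with two actions per player. We borrow from [11] the observation that, near a mixed equilibrium, the potential varies quadratically but increases at a rate linear in the distance. That noise repels a stochastic approximation from unstable points is a theorem of Pemantle [9], but it requires a smooth drift, and ours is discontinuous. Our filter is projected stochastic gradient ascent on a regularised linear score, and the robustness of linear losses to symmetric label noise is known in classification [14]. To our knowledge, no earlier result gives convergence of fictitious play to exact equilibria of general potential games under unknown, persistent observation errors.

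**Paper structure:** Section 2 fixes notation. Section 3 describes the observation model and proves the lower bound. Section 4 defines BFFP and proves its convergence. Section 5 treats noise that differs between observers, and Section 6 concludes.

## 2 Preliminaries

We begin with potential games, then recall regular equilibria, and finally say what it means for a learning rule to converge.

### 2.1 Noncooperative Games and Potential Games

There are $N\ge2$ players. Player $i$ has a finite set $A_i$ of $m_i\ge2$ actions and a reward function $r_i$ on $A=\prod_iA_i$. Let $m=\max_im_i$, let $\Delta_i$ be the simplex over $A_i$, and let $\Delta=\prod_i\Delta_i$. Functions on $A$ are extended multilinearly. We write $e(k)$ for the unit vector of action $k$, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|=\frac12|\cdot|_1$ for the total variation norm.

A *potential game* admits a function $P$ with
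$$P(k,a_{-i})-P(l,a_{-i})=r_i(k,a_{-i})-r_i(l,a_{-i})$$
for all $i$, $k$, $l$ and $a_{-i}$. We normalise so that $0\le P\le1$, which gives
$$|P(x)-P(x')|\le\sum_j\|x_j-x_j'\|\qquad(x,x'\in\Delta).\tag{1}$$
The *Nash gap* of $x$ is $D(x)=\max_iD_i(x)$, where $D_i(x)=\max_kP(k,x_{-i})-P(x)$. The NE are the zeros of $D$. A pure NE is *strict* if each player's action is her unique best response.

### 2.2 Regular Equilibria

Let $x^*$ be a NE with supports $S_i$. Let $V_i$ be the space of vectors that are supported on $S_i$ and sum to zero, let $J_i$ be the orthogonal projection onto $V_i$, and put $V=\prod_iV_i$. The Hessian of $P$ on $x^*+V$ at $x^*$ is a symmetric operator $H=(H_{ij})$ on $V$. Its diagonal blocks vanish because $P$ is multilinear.

The equilibrium is *regular* if no action outside $S_i$ is a best response to $x^*_{-i}$, for each $i$, and $H$ is invertible. For a pure NE this just means strictness. A game is regular if all of its NE are. We use the following facts from [11, 12]: Lebesgue–almost every potential game is regular, as is almost every common–interest game, and a regular game has finitely many NE.

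### 2.3 Learning Rules

In round $t\ge1$ the players choose $a^t\in A$. Player $i$ then privately receives a signal $y^t_{ij}\in A_j$ about each $j\ne i$. A rule is *uncoupled* [4] if each player uses only her own reward function, signals and independent randomisation.

Let $\sigma^t_{ij}\in\Delta_j$ be $i$'s belief about $j$ at the start of round $t$. We measure how far the beliefs are from a common equilibrium by
$$\mathrm{err}_t=\min_{x\in\Delta}\Big(D(x)+\sum_{i\ne j}\|\sigma^t_{ij}-x_j\|\Big).$$
Thus $\mathrm{err}_t\to0$ exactly when the beliefs merge and approach the set of NE. We say that play *settles on* $a^*$ if $a^t=a^*$ for all large $t$.

## 3 Games with Perturbed Observations

This section defines our noise model and shows what makes it difficult. Let $\mathcal F_t$ contain the whole history up to and including $a^t$, but not the signals of round $t$. Put $q^t_{ij}(k)=\Pr(y^t_{ij}=k\mid\mathcal F_t)$.

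**Definition 1** *For $0<\gamma\le1$, observations are $\gamma$–informative if $q^t_{ij}=q^t_j$ does not depend on the observer $i$, and*
$$q^t_j(k)\le\frac{1-\gamma}{m_j}\qquad\text{for all }k\ne a^t_j.$$
*They are nondegenerate if there is $\nu>0$ such that, for every $t$ and $o\in A$,*
$$\Pr(y^t_{ij}=o_j\text{ for all }i\ne j\mid\mathcal F_t)\ge\nu.$$

The players know none of $q^t_j$, $\gamma$ and $\nu$. An adversary may choose the error probabilities after seeing the history, and signals may be correlated. With two players, the condition on observers is vacuous. The definition implies $q^t_j(a^t_j)\ge(1-\gamma)/m_j+\gamma$. For our rate bound, we let $\theta\in[\gamma,1]$ be any constant with
$$q^t_j(a^t_j)\le\frac{1-\gamma}{m_j}+\theta\qquad\text{for all }j,t.$$
The value $\theta=1$ is always allowed.

The *uniform model* of [3] independently replaces each observation, with probability $\varepsilon$, by a uniformly chosen wrong action. If $0<\varepsilon<1-1/m_j$ for all $j$, it is nondegenerate and $\gamma$–informative, with
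$$\gamma=\min_j\Big(1-\frac{\varepsilon m_j}{m_j-1}\Big).$$
If all players have $m$ actions, we may take $\theta=\gamma$. At $\varepsilon=1-1/m$ the signals are independent of the actions.

**Example 1** *Two players choose between a safe and a risky action. Their common reward, before normalisation, is $1$ if exactly one takes the risk, $0$ if neither does, and $-M$ if both do. The risky action is optimal only against a belief that puts at most $1/(M+2)$ on it. So the two strict NE are $(1-\eta)$–dominant only for $\eta\le1/(M+2)$.*

*Suppose that $\varepsilon<1/2$ and that the players invert the channel using an estimate $\hat\varepsilon<\varepsilon$. Their corrected frequency of the risky action is asymptotically at least $(\varepsilon-\hat\varepsilon)/(1-2\hat\varepsilon)$. However small this is, for large $M$ both players settle on the safe action, which is not a NE.*

Even exact knowledge of the noise cannot make learning fast when $\gamma$ is small.

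**Theorem 1** *Consider the uniform model with two players, two actions and $\varepsilon=(1-\gamma)/2$. For every uncoupled rule, even one that knows $\gamma$, and every integer $T\ge1$ with $16\gamma^2T\le1$, there is a regular potential game in which*
$$\frac1T\sum_{t=T+1}^{2T}\mathbb E\,\mathrm{err}_t\ge\frac1{12}.$$

**Proof:** For $k\in\{0,1\}$, let $\Gamma_k$ have rewards $r_2=\frac13\mathbf 1\{a_1=a_2\}$ and $r_1=r_2+\frac23\mathbf 1\{a_1=k\}$. Its potential is $r_1$, and its only NE is the strict equilibrium $(k,k)$. Since $D(x)\ge x_1(1-k)/3$, we have $\mathrm{err}_t\ge\sigma^t_{21}(1-k)/3$.

Player 2 follows the same rule in both games. Given her past information, each signal is a coin with parameter in $[\frac{1-\gamma}2,\frac{1+\gamma}2]$, whose relative entropy from a fair coin is at most $\gamma^2$. By the chain rule and Pinsker's inequality, the law of her information at round $t\le2T$ is within total variation $\gamma\sqrt T\le1/4$ of its law under fair coins. Its laws in the two games are therefore within $1/2$ of each other. Hence
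$$\mathbb E_{\Gamma_0}\sigma^t_{21}(1)+\mathbb E_{\Gamma_1}\sigma^t_{21}(0)\ge\tfrac12,$$
and the bound holds in at least one of the games. □

## 4 Blind Filtered Fictitious Play

We first define the filter and derive its basic properties. We then prove convergence of beliefs in all potential games, and finally convergence of play to a strict equilibrium.

### 4.1 Blind Belief Revision

Fix $0<\kappa\le1$ and $1/2\le b<1$, and put $\alpha_t=1/t$ and $\beta_t=\kappa t^{-b}$. Let $\Pi$ be Euclidean projection onto the relevant simplex.

**Definition 2** *In BFFP, player $i$ chooses any best response $a^t_i$ to $(\sigma^t_{ij})_{j\ne i}$, and revises her beliefs by*
$$\sigma^{t+1}_{ij}=\Pi\big((1-\alpha_t)\sigma^t_{ij}+\beta_t\,e(y^t_{ij})\big).\tag{2}$$
*Initial beliefs and tie–breaking are arbitrary.*

Replacing $\beta_t$ by $\alpha_t$ would give classical fictitious play. To interpret (2), note that a player who inverts a uniform channel with parameter $\hat\gamma$ replaces $e(y)$ by $e(y)/\hat\gamma$ minus a constant vector. The projection ignores constant vectors. So (2) is projected channel inversion with $\hat\gamma=\alpha_t/\beta_t\to0$, and it eventually over–corrects for every noise level. Example 1 shows that under–correction is harmful. We will see that over–correction is harmless in potential games.

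For $x,q\in\Delta_j$, write $U_t(x,q)=\Pi((1-\alpha_t)x+\beta_tq)$. The projection is nonexpansive, so $|U_t(x,q)-x|\le\alpha_t+\beta_t$. It has the form $\Pi(v)_k=(v_k-\tau)_+$, where $\tau$ makes the coordinates sum to one. Since $\sum_k(v_k-\tau)\le1$, here $\tau\ge(\beta_t-\alpha_t)/m_j$. Therefore
$$U_t(x,q)_k\le\Big((1-\alpha_t)x_k+\beta_t\Big(q_k-\frac1{m_j}\Big)+\frac{\alpha_t}{m_j}\Big)_+.\tag{3}$$

We compare each belief with a *shadow belief*, which starts at the uniform distribution and follows
$$z^{t+1}_{ij}=U_t(z^t_{ij},q^t_{ij}).$$
Under $\gamma$–informative observations, $z^t_{ij}=z^t_j$ is the same for all observers, and we write $z^t=(z^t_j)_j\in\Delta$.

**Lemma 1** *For any actions and any noise, $\mathbb E|\sigma^{t+1}_{ij}-z^{t+1}_{ij}|^2\le\kappa^2t^{1-2b}$. If $b>1/2$, then $\sigma^t_{ij}-z^t_{ij}\to0$ almost surely.*

**Proof:** Let $d_t=|\sigma^t_{ij}-z^t_{ij}|^2$. Given $\mathcal F_t$, the vector $e(y^t_{ij})-q^t_{ij}$ has mean zero and second moment at most one. Nonexpansiveness gives
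$$\mathbb E[d_{t+1}\mid\mathcal F_t]\le(1-1/t)^2d_t+\beta_t^2.$$
Multiplying by $t^2$ and summing yields $t^2\,\mathbb Ed_{t+1}\le\kappa^2\sum_{s\le t}s^{2-2b}\le\kappa^2t^{3-2b}$. If $b>1/2$, then $d_t+\sum_{s\ge t}\beta_s^2$ is a nonnegative supermartingale whose mean tends to zero, so it tends to zero almost surely. □

**Lemma 2** *Suppose that $q^n_{ij}(a)\ge q^n_{ij}(k)+\gamma$ for all $k\ne a$ and all $s\le n<t$. Then*
$$|z^t_{ij}-e(a)|^2\le2\exp\Big(-\gamma\sum_{n=s}^{t-1}\beta_n\Big)+\sup_{n\ge s}\frac{2\alpha_n+\beta_n^2}{\gamma\beta_n}.$$

**Proof:** Drop the indices and put $w=|z-e(a)|^2\le2(1-z_a)$. We have
$$\langle q,z-e(a)\rangle\le-\gamma(1-z_a)\le-\gamma w/2,\qquad-\langle z,z-e(a)\rangle\le z_a(1-z_a)\le\tfrac14,$$
and $|\beta q-\alpha z|^2\le\beta^2+\alpha$. Expanding $|(1-\alpha)z+\beta q-e(a)|^2$ and using nonexpansiveness shows that the next value of $w$ is at most $(1-\gamma\beta)w+2\alpha+\beta^2$. Iterating gives the claim. □

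For $b>1/2$, these lemmas show that the filter has precision $\eta=0$ in the sense of [3], for all informative noise processes at once. Precision only concerns fixed opponents, however. The next lemma deals with opponents who are learning. Put
$$\omega_t=\sum_{i\ne j}\|\sigma^t_{ij}-z^t_j\|,\qquad t_*=(\gamma\kappa)^{-1/(1-b)},$$
so that $\alpha_t\le\gamma\beta_t$ for $t\ge t_*$.

**Lemma 3** *In a potential game with $\gamma$–informative observations, BFFP satisfies, for all $t\ge t_*$,*
$$P(z^{t+1})-P(z^t)\ge\beta_t\Big(\frac\gamma mD(z^t)-3\theta\omega_t-N^2\theta^2\beta_t\Big).$$

**Proof:** Write $z=z^t$ and $z'=z^{t+1}$, and drop the time index elsewhere. Fix $j$ and let $a=a^t_j$. For $k\ne a$, (3) and $z_j(k)\le1$ give
$$z'_j(k)\le\Big((1-\alpha)z_j(k)-\frac{\gamma\beta-\alpha}{m_j}\Big)_+\le\Big(1-\frac{\gamma\beta}m\Big)z_j(k).$$
So every action $k\ne a$ loses mass $\mu_k\ge\gamma\beta z_j(k)/m$, and all of this mass goes to $a$. Applying (3) to $a$ shows that $\|z_j'-z_j\|=\sum_{k\ne a}\mu_k\le\theta\beta$.

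Let $\ell_k=\max_lP(l,z_{-j})-P(k,z_{-j})\ge0$, so that $D_j(z)=\sum_kz_j(k)\ell_k$. Since $a$ is a best response to $j$'s beliefs, (1) gives $\ell_a\le2\sum_{i\ne j}\|\sigma_{ji}-z_i\|$. Using $\gamma/m\le\theta/2$, we get
$$P(z'_j,z_{-j})-P(z)=\sum_{k\ne a}\mu_k(\ell_k-\ell_a)\ge\frac{\gamma\beta}mD_j(z)-\frac32\theta\beta\,\ell_a.$$
Now pass from $z$ to $z'$ one player at a time. By (1), the $j$th increment of $P$ differs from the one just displayed by at most $2(j-1)\theta^2\beta^2$. Summing over $j$ proves the lemma. □

### 4.2 Convergence to Nash Equilibrium of BFFP

**Theorem 2** *Consider BFFP in any potential game with $\gamma$–informative observations.*

*(a) If $b>1/2$, then $\mathrm{err}_t\to0$ almost surely.*

*(b) For all $b\in[1/2,1)$ and $T\ge1$,*
$$\frac1T\sum_{t=T+1}^{2T}\mathbb E\,\mathrm{err}_t\le\frac{2m}{\gamma\kappa T^{1-b}}+6\,\frac\theta\gamma\,N^2m^{3/2}\kappa\,T^{1/2-b}.$$

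**Proof:** In both parts we use $\mathrm{err}_t\le D(z^t)+\omega_t$.

(a) We follow the usual Sard argument (cf. [2]). By Lemma 1, $\omega_t\to0$ almost surely. Fix such a path and put $f_t=P(z^t)$. By Lemma 3,
$$f_{t+1}-f_t\ge\beta_t\big(\gamma D(z^t)/m-o(1)\big),\qquad|z^{t+1}-z^t|=O(\beta_t).\tag{4}$$
Every NE is a critical point of $P$ on the affine hull of its face. By Sard's theorem, the values of $P$ at NE form a null set.

Suppose that $\liminf f_t<\limsup f_t$, and pick a level $v$ strictly between them that is not such a value. By compactness, there is $d>0$ such that $D\ge d$ wherever $|P-v|\le d$. By (4), $f_t$ cannot cross $v$ downwards at large times, a contradiction. So $f_t$ converges.

Suppose next that $D(z^t)\ge2d>0$ infinitely often. The function $D$ is Lipschitz, $\beta_t\to0$ and $\sum\beta_t=\infty$. So each late occurrence begins a stretch on which $D\ge d$ and the $\beta_t$ sum to at least a fixed positive constant. By (4), $f_t$ rises by a fixed amount over each such stretch, which contradicts its convergence. Hence $D(z^t)\to0$.

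(b) Put $B=N^2\sqrt m\,\kappa T^{1/2-b}$. For $t>T$, Lemma 1 gives $\mathbb E\omega_t\le B/2$. If $T<t_*$, the first term of the bound exceeds $1\ge D$, and we are done. Otherwise, sum Lemma 3 over $T<t\le2T$. Using $\beta_T/2\le\beta_t\le\beta_T$ and $N^2\theta^2\beta_T\le\theta B$, we obtain
$$\frac{\gamma\beta_T}{2m}\sum_{t=T+1}^{2T}\mathbb ED(z^t)\le1+\frac52\,T\beta_T\theta B.$$
Divide by $\gamma\beta_TT/(2m)$ and add $B/2$. □

The choice $b=3/4$, $\kappa=1$ gives both almost sure convergence and average error $O(T^{-1/4})$. The choice $b=1/2$ gives the best dependence on the noise.

**Corollary 1** *In the uniform model with $m$ actions per player, let $0<\delta<1$, $b=1/2$ and $\kappa=\delta/(12N^2m^{3/2})$. Then the average error in Theorem 2(b) is at most $\delta$ whenever*
$$T\ge\frac{48^2N^4m^5}{\gamma^2\delta^4}.$$

**Proof:** Here $\theta=\gamma$, so each term of the bound is at most $\delta/2$. □

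These parameters do not involve $\gamma$. By Theorem 1, the order $\gamma^{-2}$ cannot be improved for $\delta<1/12$, even by players who are told $\gamma$.

### 4.3 Convergence to a Strict Equilibrium

The beliefs in BFFP are not empirical frequencies, so Theorem 2 alone says little about play near a mixed equilibrium. Our main result is that, generically, the process does not stay near one.

**Theorem 3** *Consider BFFP with $1/2<b<1$, under nondegenerate observations that are $\gamma$–informative for some $\gamma>0$.*

*(a) In any finite game, play settles on each strict NE with positive probability.*

*(b) In any regular potential game, and hence in almost every potential game, play almost surely settles on a strict NE, and all beliefs converge to it.*

Part (b) uses the following instability criterion. It assumes no continuity of the drift.

**Lemma 4** *Let $(X^t)_{t\ge t_0}$ be an adapted process in a Euclidean space, $\zeta\ge t_0$ a stopping time, and $\Psi$ a quadratic form. Write $\Psi_t=\Psi(X^t)$. Suppose there are $c,K>0$ and $0<b<1$ such that $|X^t|\le Kt^b$ for all $t$, and the following hold on $\{t<\zeta\}$:*

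*(i) $|X^{t+1}-X^t|\le K$.*

*(ii) $\mathbb E[\Psi_{t+1}-\Psi_t\mid\mathcal F_t]\ge c|X^t|-K$.*

*(iii) For every $R$ there are $n$ and $p\in(0,1]$, independent of $t$, such that if $|X^t|\le R$, then with conditional probability at least $p$, either $\zeta\le t+n$, or both $\Psi_{t+n}\ge0$ and $|X^{t+n}|\ge R$.*

*Then $\zeta<\infty$ almost surely.*

**Proof:** Enlarge $K$ so that $|\Psi(x)|\le K|x|^2$ for all $x$.

*Step 1: a single stage.* Let $s<\zeta$ be a stopping time at which $L=|X^s|$ exceeds a large constant $L_0$. Put $n=\lfloor L/(2K)\rfloor\ge L/(4K)$. Up to time $\min(s+n,\zeta)$, (i) keeps $|X|$ in $[L/2,3L/2]$. So $\Psi$ has drift at least $cL/4$ and increments $O(L)$, and its stopped martingale part has conditional variance $O(L^3)$. By Chebyshev's inequality, except with conditional probability $O(1/L)$, either $\zeta\le s+n$ or
$$\Psi_{s+n}\ge\Psi_s+c'L^2,\qquad c'=\frac c{32K}.\tag{5}$$
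In either case we call the stage successful.

*Step 2: successive stages.* Let $R$ be large, and suppose that $t<\zeta$, $\Psi_t\ge0$ and $|X^t|\ge R$. Run stages one after another, starting at times $s_0=t,s_1,\dots$. Put $\rho_l=|X^{s_l}|$ and $\psi_l=\Psi_{s_l}$. While the stages succeed and $\zeta$ has not occurred, (5) gives
$$\psi_1\ge c'R^2,\qquad\psi_{l+1}\ge\psi_l+c'\rho_l^2\ge(1+c'/K)\psi_l.$$
Hence $\rho_l^2\ge(c'/K)R^2(1+c'/K)^{l-1}$ for $l\ge1$. For large $R$, every $\rho_l$ therefore exceeds $L_0$, and the failure probabilities sum to at most $1/2$.

If all stages succeeded and $\zeta=\infty$, the geometric growth of $\psi_l$ would give
$$s_l-t\le\frac1{2K}\sum_{k<l}\sqrt{\psi_{k+1}/c'}=O(\sqrt{\psi_l})=O(\rho_l)=O(s_l^b).$$
This is impossible, since $s_l\to\infty$ and $b<1$. So $\Pr(\zeta<\infty\mid\mathcal F_t)\ge1/2$.

Fix such an $R$ with $cR-K\ge1$. Together with (iii), we have shown that $\Pr(\zeta<\infty\mid\mathcal F_t)\ge p/2$ on the event
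$$B_t=\{\zeta\le t\}\cup\{\Psi_t\ge0\}\cup\{|X^t|\le R\}.$$

*Step 3: recurrence.* Fix $s$, and let $\tau$ be the first $t\ge s$ at which $B_t$ occurs. From $s$ until just before $\tau$, the process $\Psi$ is negative and has drift at least one. Its increments up to time $n$ are $O(n^b)$. So on $\{\tau>s\}$ we have $\Psi_{\min(\tau,n)}\le O(n^b)$. As $\Psi_s$ is bounded, optional stopping gives $\mathbb E[\min(\tau,n)-s]=O(n^b)$, and thus $\Pr(\tau\ge n)\to0$.

It follows that $B_t$ occurs infinitely often, almost surely. By Lévy's zero–one law, $\Pr(\zeta<\infty\mid\mathcal F_t)$ converges to $\mathbf 1\{\zeta<\infty\}$, and this limit must be one. □

**Proof of Theorem 3:** (a) Let $a^*$ be a strict NE. Choose $\rho>0$ such that $a^*$ is played whenever $\sigma_{ij}(k)\le\rho$ for all $i\ne j$ and $k\ne a^*_j$.

With positive probability, every signal before a given round $s$ reports $a^*$. By (3), each such round $t\ge t_*$ lowers each of these coordinates by at least $(\beta_t-\alpha_t)/m_j$, or sets it to zero. These decrements have infinite sum. So if $s$ is large, all beliefs at round $s$ equal $a^*$ on this event.

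For $k\ne a^*_j$, consider the martingale
$$M^t_{ijk}=\sum_{n=s}^{t-1}\beta_n\big(\mathbf 1\{y^n_{ij}=k\}-q^n_j(k)\big).$$
Since $\sum\beta_n^2<\infty$, Doob's inequality shows that, for large $s$, all these martingales stay in $[-\rho/2,\rho/2]$ with conditional probability at least $1/2$. As long as $a^*$ is played, (3) gives
$$\sigma^{t+1}_{ij}(k)\le\big(\sigma^t_{ij}(k)+M^{t+1}_{ijk}-M^t_{ijk}\big)_+.$$
On the two events, induction therefore gives $\sigma^t_{ij}(k)\le\max_{s\le n\le t}(M^t_{ijk}-M^n_{ijk})\le\rho$ and $a^t=a^*$ for all $t\ge s$.

(b) By the proof of Theorem 2, $z^t$ approaches the finite set of NE, and its steps tend to zero. So $z^t$ and all beliefs converge to a single NE. If this is pure, it is strict, and play settles on it. It remains to show that each non–pure NE $x^*$ is the limit with probability zero.

We use the notation of Section 2.2. We will choose a small $\delta>0$, and then a small $\rho>0$. Let $\zeta$ be the first round $t\ge t_0$ at which $|\sigma^t_{ij}-x^*_j|>\rho$ for some $i\ne j$. It suffices to prove that $\zeta<\infty$ almost surely, for every large $t_0$. The positive constants $c$ and $C$ below do not depend on $\delta$, $\rho$ or $t_0$.

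*Step 1: rescaled variables.* Let $\bar\sigma^t_{ij}=x^*_j+J_j(\sigma^t_{ij}-x^*_j)$ and $\bar\sigma^t_i=(\bar\sigma^t_{ij})_{j\ne i}$. Define
$$G^t_i=\frac1{\beta_t}J_i\big(P(k,\bar\sigma^t_i)\big)_{k\in A_i},\qquad W^t_{ijk}=\frac{\sigma^t_{ij}(k)}{\beta_t}\quad(k\notin S_j).$$
Thus $G^t\in V$ records the payoff differences that each player perceives within her support, and $W^t$ records belief outside the supports. Put $X^t=(G^t,W^t)$. Clearly $|X^t|\le Ct^b$. Beliefs move by at most $\alpha_t+\beta_t$, and
$$0\le\frac1{\beta_{t+1}}-\frac1{\beta_t}\le\frac{\alpha_t}{\beta_t}\to0.\tag{6}$$
So $X$ has bounded increments, which is condition (i) of Lemma 4.

For the rest of the proof, let $t_0\le t<\zeta$. If $\rho$ is small and $t_0$ is large, the coordinates of $\sigma^{t+1}_{ij}$ in $S_j$ are positive. The projection in (2) therefore subtracts the same number from each of them, and $J_j$ removes this shift. Hence
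$$\bar\sigma^{t+1}_{ij}-\bar\sigma^t_{ij}=\beta_tJ_je(y^t_{ij})-\alpha_tJ_j\sigma^t_{ij}.$$
Taylor's formula and (6) now give
$$G^{t+1}_i-G^t_i=\sum_{j\ne i}H_{ij}J_je(y^t_{ij})+\xi^t_i,\qquad|\xi^t|\le C\Big(\rho+\beta_t+\frac{\alpha_t}{\beta_t}\Big)\le\delta.\tag{7}$$
Also, (3) and $1\le\beta_t/\beta_{t+1}\le1+\alpha_t$ give, for large $t_0$,
$$0\le W^{t+1}_{ijk}\le\Big(W^t_{ijk}+\mathbf 1\{y^t_{ij}=k\}-\frac1{m_j}+\delta\Big)_+.\tag{8}$$

*Step 2: the drift.* By regularity, for small $\rho$ the action $a=a^t_i$ lies in $S_i$, for every $i$. It is a best response to $i$'s beliefs, and $|\sigma^t_{ij}-\bar\sigma^t_{ij}|_1=2\beta_t\sum_kW^t_{ijk}$. Therefore
$$G^t_i(a)\ge\max_{k\in S_i}G^t_i(k)-C|W^t|_1.\tag{9}$$
Let $v_i=J_iq^t_i$, and let $\bar q$ be the mean of $q^t_i$ over $S_i$. Every coordinate of $q^t_i$ outside $S_i$ is at most $1/m_i$, so $\bar q\ge1/m_i$. We have
$$\langle G^t_i,v_i\rangle=\sum_{k\in S_i\setminus\{a\}}\big(\bar q-q^t_i(k)\big)\big(G^t_i(a)-G^t_i(k)\big),$$
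and each weight $\bar q-q^t_i(k)$ lies in $[\gamma/m,1]$. By (9), the sum is at least
$$\frac\gamma m\Big(\max_{S_i}G^t_i-\min_{S_i}G^t_i\Big)-C|W^t|_1.$$
The coordinates of $G^t_i$ sum to zero, so their range is at least $|G^t_i|/\sqrt m$. Summing over players,
$$\langle G^t,v\rangle\ge c|G^t|-C|W^t|_1.\tag{10}$$

Put $\Phi(G)=\frac12\langle G,H^{-1}G\rangle$. All observers of $j$ face the same law $q^t_j$, so by (7) the conditional mean of $G^{t+1}-G^t$ is within $\delta$ of $Hv$. Since $\langle H^{-1}G^t,Hv\rangle=\langle G^t,v\rangle$, (10) shows that, for small $\delta$,
$$\mathbb E[\Phi(G^{t+1})-\Phi(G^t)\mid\mathcal F_t]\ge\frac c2|G^t|-C|W^t|_1-C.$$
No action outside $S_j$ is being played. So for $\delta\le\gamma/(2m)$, squaring (8) gives
$$\mathbb E\big[|W^{t+1}|^2-|W^t|^2\mid\mathcal F_t\big]\le-\frac\gamma m|W^t|_1+C.$$
Hence $\Psi(G,W)=\Phi(G)-\Lambda|W|^2$ satisfies condition (ii) for a large enough constant $\Lambda$.

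*Step 3: a favourable run of signals.* As $x^*$ is not pure, $V\ne\{0\}$. The operator $H$ is symmetric and invertible with trace zero, so it has an eigenvector $h$ with eigenvalue $\lambda>0$. Scale $h$ so that adding $h_j$ to the uniform distribution on $S_j$ gives a probability vector $\pi_j$, for each $j$. Then $J_j\pi_j=h_j$. Since $\Phi(\lambda h)=\lambda|h|^2/2>0$, we may take $\delta$ so small that $\Phi$ has a positive minimum $c_0$ on the closed ball of radius $2\delta$ about $\lambda h$.

Fix a sequence $o^1,o^2,\dots$ in $\prod_jS_j$ whose $j$th coordinates have limiting frequencies $\pi_j$. Suppose that $|X^t|\le R$. With conditional probability at least $\nu^n$, the signals in rounds $t,\dots,t+n-1$ report $o^1,\dots,o^n$ to every observer. If this happens and $\zeta>t+n$, then (7) and (8) give
$$|G^{t+n}-n\lambda h|\le R+\delta n+o(n),\qquad|W^{t+n}|\le|W^t|\le R,$$
where the $o(n)$ term does not depend on $t$. For large $n$ this implies $\Psi(X^{t+n})\ge c_0n^2-\Lambda R^2$. Increasing $n$ further ensures both $\Psi(X^{t+n})\ge0$ and $|X^{t+n}|\ge R$. This is condition (iii), so Lemma 4 gives $\zeta<\infty$ almost surely. □

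Specialising to the setting of [3] gives the following.

**Corollary 2** *Take $b=3/4$ and $\kappa=1$. In every regular potential game, and for every $\varepsilon$ with $0<\varepsilon<\min_j(1-1/m_j)$, BFFP almost surely settles on a strict NE under the uniform model.*

The players can also enforce nondegeneracy themselves. Suppose that each of them independently replaces each signal, with probability $1/2$, by a uniformly random action. This turns any $\gamma$–informative observations into nondegenerate $(\gamma/2)$–informative ones. With this change, Theorem 3 covers all informative observations, including perfect ones.

## 5 Observer–Dependent Noise

So far, the observers of a player have shared a noise law, and settling has required regularity. We now show that inertia removes both conditions, and then that the resulting guarantee cannot be extended to misleading channels.

### 5.1 BFFP with Inertia

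Observations have *margin* $\gamma>0$ if $q^t_{ij}(a^t_j)\ge q^t_{ij}(k)+\gamma$ for all $t$, $i\ne j$ and $k\ne a^t_j$. This is weaker than being $\gamma$–informative.

In *inertial BFFP*, beliefs follow (2) with $b>1/2$, but actions change only in rounds $2^n$. In such a round each player tosses a fair coin. On heads, she forms the profile of the most likely actions under her beliefs. If her current action is not a best response to that profile, she switches to one that is. Once the filter has been analysed, the standard argument for inertia [10, 15] applies.

**Theorem 4** *In every potential game, under any observations with a positive margin, inertial BFFP almost surely settles on a pure NE.*

**Proof:** Play is constant on each block $[2^{n-1},2^n)$, and the sum of $\beta_t$ over this block tends to infinity with $n$. By Lemmas 1 and 2, almost surely every player identifies the others' current actions correctly at all late revision rounds.

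Almost surely, there are also arbitrarily late runs of $N|A|$ revision rounds in which exactly one player gets heads each time, in cyclic order. During such a run, every change of action strictly increases $P$, so there are fewer than $|A|$ changes. Some complete cycle therefore contains no change. The profile is then a NE, and nobody changes action again. □

### 5.2 Limits on Blind Learning

Consider two players with the same action set, each observed through a fixed channel, independently across players and rounds. We assume that all channel probabilities $Q(l\mid k)$ are positive. Call $Q$ *faithful* if each $Q(\cdot\mid k)$ has its unique maximum at $k$. Call it *misleading* if some $Q(\cdot\mid k)$ has its unique maximum at an action $l\ne k$. Theorem 4 covers all faithful channels with a single rule.

**Theorem 5** *Suppose that an uncoupled rule, which is not told the channels, almost surely settles on a NE in every potential game under all faithful channels. Let player 1 be observed through any misleading channel $Q'$. Then there are a potential game and a faithful channel for observing player 2 under which, with positive probability, play settles on a profile that is not a NE.*

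**Proof:** We combine players from different games, as in [4]. Let $Q'(\cdot\mid k)$ have its unique maximum at $l\ne k$. Choose a faithful $Q$ with $Q(\cdot\mid l)=Q'(\cdot\mid k)=:q$. Write $I=\mathbf 1\{a_1=a_2\}$, and consider three potential games.

| Game | $r_1$ | $r_2$ | Unique NE |
|---|---|---|---|
| $\Gamma_1$ | $I+2\cdot\mathbf 1\{a_1=k\}$ | $I+2\cdot\mathbf 1\{a_2=l\}$ | $(k,l)$ |
| $\Gamma_2$ | $I+2\cdot\mathbf 1\{a_1=l\}$ | $I$ | $(l,l)$ |
| $\Gamma_3$ | $I+2\cdot\mathbf 1\{a_1=k\}$ | $I$ | $(k,k)$ |

Generate the signals by drawing an independent sample for every round, player and action, and revealing the sample for the action played.

When both players are observed through $Q$, there is an $n$ such that, in each of $\Gamma_1$ and $\Gamma_2$, the NE is played in all rounds after $n$ with positive probability. There are only finitely many strings of $n$ signals. So there is a string $w_1$ such that player 1 of $\Gamma_1$, given $w_1$ followed by independent samples from $q$, plays $k$ in all rounds after $n$ with positive probability. Likewise, there is a string $w_2$ such that player 2 of $\Gamma_2$, given $w_2$ followed by independent samples from $q$, plays $l$ in all rounds after $n$ with positive probability.

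Now play $\Gamma_3$, with player 1 observed through $Q'$ and player 2 through $Q$. By uncoupledness, each player $i$ follows her rule from $\Gamma_i$. The samples for $a_1=k$ and for $a_2=l$ both have law $q$. So the two events above, defined from these samples after round $n$ and from the private randomisations, are independent and have positive probability. Given both, the first $n$ signals equal $w_1$ and $w_2$ with positive probability, because the channels have full support. By induction, $(k,l)$ is then played in every later round. It is not a NE of $\Gamma_3$. □

## 6 Conclusions

Filtered fictitious play needs neither a model of the noise nor a dominance condition on its equilibria. One projected belief update gives almost sure convergence of beliefs in all potential games, and almost sure convergence of play to a strict equilibrium in almost all of them. Its learning time in the uniform model has the optimal order $\gamma^{-2}$. With inertia, it handles every potential game and every faithful channel, and no uncoupled rule with that guarantee also handles a misleading one.

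Several questions remain open. We have not bounded the settling time in Theorem 3, and we do not claim that the dependence on $\delta$, $N$ or $m$ in Corollary 1 is optimal. We also do not know whether regularity in Theorem 3(b) can be weakened to strictness of all pure equilibria.
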